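# Declared Loads Replace Route Count by Cut Size in Multi-path Dual Congestion Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-path dual algorithms avoid oscillation by smoothing the choice of route. In the known schemes, guaranteeing accuracy $1+\varepsilon$ for a source with $|s|$ routes limits the gain per round trip to order $\varepsilon/\log|s|$. When all paths are allowed, $\log|s|$ can grow linearly with the hop count.

We show that this loss comes from letting links count real traffic. Suppose that a source sees individual link prices and may declare slightly more load than it sends. Then $|s|$ can be replaced by a cut size $\omega$, which never exceeds the number of links. Under the usual concavity assumption, and with some real or emulated single-link traffic on each link, the resulting algorithm converges globally for every topology and all constant heterogeneous delays, under a decentralized gain condition. We also prove a separation on a chain of $h$ stages of $m$ parallel links, with proportionally fair users and at least half of each link used by single-link traffic. There our algorithm has relaxation time $O(\varepsilon^{-1}\log m)$ round trips. Every smooth, time-invariant scheme of the same accuracy that has a smooth steady-state response, counts real traffic and is stable on all networks needs $\Omega(\sqrt{\varepsilon^{-1}h\log m})$. With memoryless sources and the standard link law it needs $\Omega(\varepsilon^{-1}h\log m)$.

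## I. Introduction

In a dual congestion control algorithm, each link adjusts a price according to its load, and each source chooses its rates according to the prices. With multi-path routing, the ideal source uses only its cheapest routes. Its response is then discontinuous, and delayed feedback makes traffic swing between routes.

Voice [2] removed the discontinuity with a power mean controlled by a parameter $p$. The error factor is $|s|^{1/(p-1)}$, and the permitted gain is proportional to $1/p$. To avoid a large $p$, Liu et al. [1] added a parameter $\gamma\in[0,1]$. Their gain is proportional to $\gamma/p$, and their error factor is
$$e_\gamma=\big(1+\gamma(|s|^{1/p}-1)\big)^{p/(p-1)}\ \ge\ 1+\frac{\gamma}{p}\log|s|.$$
So throughout this family, $e_\gamma\le1+\varepsilon$ forces $\gamma/p\le\varepsilon/\log|s|$. A source that crosses $h$ stages with two choices in each has $2^h$ routes, and the links must slow down by a factor of order $h$.

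In this paper we ask whether such a slowdown is unavoidable. The answer depends on what the links count. Our contributions are the following.

1) We give a model in which smoothing acts on links instead of routes. A source needs per-link prices, and it declares loads that may exceed its traffic. The error factor is $\omega_s^{1/(p-1)}$, where the cut size $\omega_s$ is at most the number of routes and at most the number of links (Theorem 1). In the example above, $\omega_s=2$.

2) We prove global exponential convergence with heterogeneous constant delays, at gains of order $1/p$ per round trip (Theorem 2). Theorems 1 and 2 need the concavity assumption of [1] and a single-link source of any positive weight on each link. For proportionally fair users, links that know the total weight and the number $J$ of links can emulate these sources. The asymptotic relaxation time is then $O(\varepsilon^{-2}\log^2J)$ longest round trips on every network (Theorem 3).

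3) We prove a lower bound for smooth, time-invariant schemes that count real traffic (Theorem 4). If such a scheme is stable on every network, its steady state on a chain can depend only on end-to-end prices. This forces a relaxation time that grows polynomially with the hop count, even when sources and links have internal dynamics.

Section II reviews related work. Section III presents the model and Section IV the algorithms. Section V treats delay stability, Section VI gives the lower bound, and Section VII concludes. The two longest proofs are in the Appendix.

## II. Related Work

The optimization framework is due to Kelly et al. [3] and Low and Lapsley [4]. The multiplicative link law comes from Kelly's fair dual algorithm [5]. Table I compares the closest multi-path results.

**Table I. Multi-path dual algorithms with decentralized delay conditions**

| Algorithm | Links count | Error factor | Gain at accuracy $1+\varepsilon$ | Stability with delays |
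|---|---|---|---|---|
| [2] | traffic | $\lvert s\rvert^{1/(p-1)}$ | $\varepsilon/\log\lvert s\rvert$ | local |
| [1] | traffic | $e_\gamma$ | at most $\varepsilon/\log\lvert s\rvert$ | local |
| This paper | declared load | $\omega_s^{1/(p-1)}$ | $\varepsilon/\log(2\omega_s)$ | global |

Gains are per round trip, up to constants. The conditions in [1], [2] use average round-trip times at a link, whereas ours uses the largest.

Kelly and Voice [6] give local delay conditions for primal algorithms. The algorithms of [7]–[9] reach the exact optimum by adding state, and are analyzed without propagation delays. Markovian routing [10] avoids listing routes but keeps flows conserved. The distributed flow algorithms of [11] use a number of rounds roughly linear in the path length. As in [12], we measure responsiveness by the roots of the linearized system.

Dual algorithms are tâtonnement processes, whose speed is known to depend on the elasticity of demand [13], [14]. Clipping the price update, and charging delay errors to recent progress, are ideas from the analysis of asynchronous tâtonnement [15].

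Our source computes an $\ell_q$ flow. Such flows interpolate between shortest paths and electrical flows [16], and electrical flows have been used for routing [17]. Sums of $q$th powers of commodity flows, with $q$ near 1, appear in centralized multicommodity algorithms [18]. Our construction was suggested by the Figiel–Johnson renorming of Banach lattices [19]. Kumabe and Yoshida [20] give approximate shortest paths with polylogarithmic $\ell_1$ sensitivity, without a feedback loop. The last step of our lower bound adapts Tannenbaum's gain margin argument [21], which has also been used to bound optimization rates [22].

## III. A Link-based Multi-path Utility Maximization Model

### A. Network Model

There are $J$ links, with capacities $c_j>0$. A route is a nonempty set of links, and each source $s$ has an arbitrary nonempty set of routes $r\in s$. Let $\mathcal J_s$ be the set of links on these routes, and let $A_s$ be their link–route incidence matrix. For prices $\mu>0$, put $\lambda_r=\sum_{j\in r}\mu_j$ and $\lambda_s^{\min}=\min_{r\in s}\lambda_r$. Products and powers of vectors are taken coordinatewise, and $\mu\cdot f$ is the inner product.

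The target is
$$U^*=\max\Big\{\sum_sU_s\Big(\sum_{r\in s}x_r\Big):\ x\ge0,\ \sum_sA_sx_s\le c\Big\}.\tag{1}$$
Each $U_s$ is increasing, strictly concave and continuously differentiable on $(0,\infty)$. Fix $p\ge2$, and let $1/p+1/q=1$.

**Assumption H** (as in [1]). Each function $u\mapsto U_s(u^q)$ is strictly concave.

This holds for weighted $\alpha$-fair utilities when $\alpha p>1$. It makes $y^{1/p}U_s'(y)$ decreasing, so the demand $D_s=(U_s')^{-1}$ is defined on all of $(0,\infty)$.

**Assumption L.** Each link $j$ has a *local source*, whose only route is $\{j\}$ and whose demand is a positive multiple of $\mu_j^{-a}$. Here $a\in(0,1]$ is fixed.

The case $a=1$ is a proportionally fair source. The weight of a local source may be arbitrarily small, and the link may emulate it.

### B. The Link-based Model

We consider the problem
$$\text{maximize}_{\xi\ge0}\ \sum_sU_s\Big(\Big(\sum_{r\in s}\xi_r\Big)^q\Big)\qquad\text{subject to}\quad\sum_s(A_s\xi_s)^q\le c.\tag{2}$$
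The model of [2], which is the case $\gamma=1$ of [1], has the same objective and the constraint $\sum_sA_s(\xi_s^q)\le c$. The only change is that we take the power after adding up the routes of a source on a link. The two models agree when the routes of each source are disjoint.

We call $f_s=(A_s\xi_s)^q$ the *declared load* of $s$. In general it is not a flow. The source transmits a largest flow that fits under it, at total rate
$$F_s(f_s)=\max\Big\{\sum_{r\in s}x_r:\ x\ge0,\ A_sx\le f_s\Big\}.\tag{3}$$

### C. Approximation Error

Let $Q_s=\{v\in\mathbb R_+^{\mathcal J_s}:\sum_{j\in r}v_j\ge1\text{ for all }r\in s\}$. The *cut size* $\omega_s$ is the largest value of $\sum_jv_j$ over the vertices of $Q_s$.

**Lemma 1 (Approximation error).** For every $\xi\ge0$,
$$F_s\big((A_s\xi)^q\big)\ge\omega_s^{-1/(p-1)}\Big(\sum_r\xi_r\Big)^q.$$

*Proof.* Put $f=(A_s\xi)^q$. By linear programming duality, $F_s(f)=v\cdot f$ for some vertex $v$ of $Q_s$. Hölder's inequality gives
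$$\sum_r\xi_r\le v\cdot A_s\xi\le\Big(\sum_jv_j\Big)^{1/p}(v\cdot f)^{1/q}.$$
Raise this to the power $q$ and use $q/p=1/(p-1)$. ∎

**Remark 1.** A vertex of $Q_s$ has entries at most 1, and at most $\operatorname{rank}A_s$ of them are nonzero. Hence $\omega_s\le\min(|s|,|\mathcal J_s|)$. If $s$ may use all paths between two nodes of a directed graph, the max-flow min-cut theorem identifies the vertices with the minimal cuts. Then $\omega_s$ is the size of the largest minimal cut.

### D. Dual Problem

The dual objective of (2) is $W(\mu)=c\cdot\mu+\sum_sW_s(\mu)$, where
$$W_s(\mu)=\max_{\xi\ge0}\Big\{U_s\Big(\Big(\sum_r\xi_r\Big)^q\Big)-\mu\cdot(A_s\xi)^q\Big\}.\tag{4}$$
To solve (4), define
$$d_s(\mu)=\min_g\ \mu\cdot g^q,\tag{5}$$
where $g$ ranges over the convex hull of the columns of $A_s$. The minimizer $g_s(\mu)$ is unique, and $0<d_s\le\lambda_s^{\min}$. Thus $W_s=\max_y\{U_s(y)-d_sy\}$. The optimal value of $(\sum_r\xi_r)^q$ and the optimal declared load are
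$$\bar y_s(\mu)=D_s(d_s(\mu)),\qquad f_s(\mu)=\bar y_s(\mu)\,g_s(\mu)^q.\tag{6}$$
When all paths are allowed, (5) is a convex minimum-cost flow problem and (3) is a maximum flow problem. No list of routes is needed.

The next lemma bounds the elasticity of the declared load by $p$, for any route set.

**Lemma 2.** The function $W_s$ is convex and continuously differentiable, with $\nabla W_s=-f_s$. With $f=f_s(\mu)$, for all $\mu,\mu'>0$,
$$-f\cdot(\mu'-\mu)\le W_s(\mu')-W_s(\mu)\le\frac1{p-1}\sum_j\mu_jf_j\Big[\Big(\frac{\mu_j}{\mu_j'}\Big)^{p-1}-1\Big].\tag{7}$$

*Proof.* Let $\xi$ solve (4) at $\mu$. Convexity and the left inequality hold because $W_s$ is a maximum of affine functions.

Put $\theta_j=q\mu_j(A_s\xi)_j^{q-1}$. By Assumption H and first-order optimality, $\xi$ also maximizes $U_s((\sum_r\xi'_r)^q)-\theta\cdot A_s\xi'$ over $\xi'\ge0$. This maximum equals $W_s(\mu)-(q-1)\mu\cdot f$. Moreover,
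$$\max_{u\ge0}\{\theta_ju-\mu_j'u^q\}=(q-1)\mu_jf_j(\mu_j/\mu_j')^{p-1}.$$
The sum of these maxima bounds $W_s(\mu')$ from above. Since $q-1=1/(p-1)$, this is the right inequality.

The two sides of (7) agree to first order, so $\nabla W_s=-f_s$. A differentiable convex function is continuously differentiable. ∎

## IV. A Family of Multi-path Dual Algorithms with Declared Loads

Source $s$ learns the price of each link $j\in\mathcal J_s$ after a delay $T_{js}\ge0$. Its declaration reaches $j$ after a delay $T_{sj}\ge0$. It applies (6) to the latest prices it has received and transmits according to (3). The declaration arriving at $j$ is therefore
$$\hat f_{sj}(t)=f_{sj}\Big(\big(\mu_l(t-T_{sj}-T_{ls})\big)_{l\in\mathcal J_s}\Big).\tag{8}$$
Each link keeps one variable and uses only the total declared load:
$$\dot\mu_j(t)=\kappa_j\mu_j(t)\,\frac{z_j(t)-c_j}{\max(z_j(t),c_j)},\qquad z_j(t)=\sum_s\hat f_{sj}(t).\tag{9}$$
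Here $\kappa_j>0$. To first order around $z_j=c_j$, this is the link law of [1], [5], with the gain normalized by capacity.

**Theorem 1.** Under Assumptions H and L, the system (8)–(9) has a unique positive equilibrium $\mu^*$. The transmitted flows at $\mu^*$ are feasible for (1), and their rates $y_s=F_s(f_s(\mu^*))$ satisfy
$$\sum_sU_s\big(\omega_s^{1/(p-1)}y_s\big)\ge U^*.$$

*Proof.* The positive equilibria are the critical points of $W$. The local sources make $W$ strictly convex. For every $\delta>0$ we have $W_s(\mu)\ge U_s(\delta)-\delta\sum_j\mu_j$. Taking $\delta$ small shows that $W\to\infty$ as $\|\mu\|\to\infty$.

Let $\underline\mu_j$ be the price at which the local source of $j$ demands $2c_j$. Then $W$ attains a minimum on $\{\mu\ge\underline\mu\}$. Since $\partial_jW<0$ wherever $\mu_j=\underline\mu_j$, the minimum is interior. This proves existence and uniqueness.

Feasibility follows from $\sum_sf_s(\mu^*)=c$. Let $x'$ be feasible for (1), with totals $y_s'$. As $d_s\le\lambda_s^{\min}$,
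$$U_s(y_s')-\mu^*\cdot A_sx_s'\le W_s(\mu^*)=U_s(\bar y_s)-\mu^*\cdot f_s(\mu^*).\tag{10}$$
Summing over $s$ gives $\sum_sU_s(\bar y_s)\ge U^*$. Now apply Lemma 1. ∎

**Remark 2.** The excess of declared load over traffic is small in value. The transmitted flow $x_s$ satisfies $\mu\cdot A_sx_s\ge d_sy_s\ge\omega_s^{-1/(p-1)}\mu\cdot f_s$.

## V. Delay Stability

### A. Choice of Gains

Choose $T_s>0$ with $T_s\ge\max_jT_{sj}+\max_jT_{js}$. We require
$$\kappa_j\le\kappa_s:=\frac1{10\,p\,T_s}\qquad\text{whenever }j\in\mathcal J_s.\tag{11}$$
Each link is restricted only by the delays of the sources that can use it. Put $T_{\max}=\max_sT_s$ and $\kappa_{\min}=\min_j\kappa_j$.

A declared load can rise from zero, so its relative change cannot be bounded. We control its square root instead.

**Lemma 3.** The map $\sqrt{f_s}$ is locally Lipschitz. Along any Lipschitz path of positive prices, $b=\sqrt{f_s(\mu)}$ satisfies, almost everywhere,
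$$\sum_j\mu_j\dot b_j^2\le\frac{p^2}2\sum_j\mu_jb_j^2(\dot\mu_j/\mu_j)^2.$$

*Proof.* Let $f=f_s(\mu)$ and $f'=f_s(\mu')$, and let $u>0$ be any vector. Apply the left side of (7) from $\mu$ to $u\mu'$. Apply the right side from $\mu$ to $\mu'$ and from $\mu'$ to $u\mu'$. Together these give
$$\sum_j\mu_j'\big[(p-1)f_j(1-u_j)+f_j'(1-u_j^{1-p})\big]\le\sum_j\mu_jf_j\,\chi(\mu_j'/\mu_j),$$
where $\chi(x)=x^{1-p}-1+(p-1)(x-1)$.

The supremum of the bracket over $u_j>0$ is $(p-1)f_j+f_j'-pf_j^{1/q}f_j'^{1/p}$. Since $p\ge2$, the weighted arithmetic–geometric mean inequality gives $pf_j^{1/q}f_j'^{1/p}\le(p-2)f_j+2\sqrt{f_jf_j'}$. Hence
$$\sum_j\mu_j'\Big(\sqrt{f_j'}-\sqrt{f_j}\Big)^2\le\sum_j\mu_jf_j\,\chi(\mu_j'/\mu_j).$$
Both claims follow, because $f_s$ is continuous and $\chi(x)\sim\frac12p(p-1)(x-1)^2$ as $x\to1$. ∎

Write $\nu_j=\dot\mu_j/\mu_j$. By Lemma 3 and the bound $|\nu_j|\le\kappa_j$, every continuous positive history on $[-T_{\max},0]$ extends to a unique positive solution for all $t\ge0$.

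For a given source $s$, let $\|x\|_t^2=\sum_{j\in\mathcal J_s}\mu_j(t)x_j^2$, and define
$$b_s(t)=\sqrt{f_s(\mu(t))},\qquad\hat b_s(t)=\sqrt{\hat f_s(t)},\qquad\Delta_s(t)=\kappa_s\|\hat b_s(t)-b_s(t)\|_t,$$
$$n_s(t)=\|b_s(t)\nu(t)\|_t,\qquad\bar n_s(t)^2=\frac1{T_s}\int_{t-T_s}^tn_s(u)^2\,du.$$
Thus $\Delta_s$ measures the error caused by delay, and $\bar n_s$ measures recent price movement.

**Lemma 4.** Under (11), $\Delta_s(t)^2\le\bar n_s(t)^2/60$ for all $t\ge T_{\max}$.

*Proof.* Drop the index $s$, so that $p\kappa T=1/10$ and $\kappa T\le1/20$. Fix $t$, and let
$$G^2=\frac1T\int_{t-T}^t\|b(t)\nu(u)\|_t^2\,du.$$
For shifts $\sigma_j\in[0,T]$, consider the path
$$\tilde\mu_j(\theta)=\mu_j\big(t-(\theta-\sigma_j)^+\big),\qquad0\le\theta\le T.$$
Let $\tilde\nu$ be its logarithmic derivative, and let $\tilde b=\sqrt{f(\tilde\mu)}$. Let $\Gamma_j$ be the total variation of $\tilde b_j$. Then $\tilde b\le b(t)+\Gamma$.

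Each ratio $\tilde\mu_j/\mu_j(t)$ lies in $[e^{-1/20},e^{1/20}]$. So Lemma 3 gives $\|d\tilde b/d\theta\|_t\le p\|\tilde b\tilde\nu\|_t$. By the Minkowski and Cauchy–Schwarz inequalities,
$$\|\Gamma\|_t\le p\int_0^T\|b(t)\tilde\nu(\theta)\|_t\,d\theta+p\kappa T\|\Gamma\|_t\le pTG+\tfrac1{10}\|\Gamma\|_t.$$
Therefore $\kappa\|\Gamma\|_t\le G/9$ for every choice of shifts.

First take all shifts zero. Then $\kappa\|b(u)-b(t)\|_t\le G/9$ for $u\in[t-T,t]$. It follows that $\|b(t)\nu(u)\|_t\le e^{1/40}n(u)+G/9$, and hence $G\le\frac98e^{1/40}\bar n(t)$.

Next take $\sigma_l=B-T_{ls}$, where $B=\max_lT_{ls}$. By (8), $\hat b_j(t)=\tilde b_j(B+T_{sj})$, and $B+T_{sj}\le T$. Thus $|\hat b_j(t)-b_j(t)|\le\Gamma_j$, and
$$\Delta(t)\le G/9\le e^{1/40}\bar n(t)/8.$$
Finally, $e^{1/20}/64<1/60$. ∎

### B. Main Result

Let $\eta>0$ be the smallest fraction of a link's capacity that its local source uses at $\mu^*$.

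**Theorem 2.** Suppose that Assumptions H and L and condition (11) hold. From every continuous positive initial history, the prices, declared loads and total source rates converge to their equilibrium values. There are constants $C$ and $t_0$, depending on the network and the history, such that
$$W(\mu(t))-W(\mu^*)\le C\exp\Big(-\frac{a\eta\kappa_{\min}}{96}(t-t_0)\Big)\qquad(t\ge t_0).\tag{12}$$
Moreover, $\|\mu(t)-\mu^*\|=O(e^{-a\eta\kappa_{\min}t/192})$.

If every source has $U_s=w_s\log$, then (12) holds with
$$t_0=T_{\max}+\frac3{\kappa_{\min}}\log^+\max_j\frac{\mu_j^*}{\mu_j(T_{\max})},\qquad C=W(\mu(T_{\max}))-W(\mu^*)+\sum_sw_s.$$

The proof is in the Appendix. Neither the hop count nor the number of routes appears in (11) or in the exponent of (12).

### C. Result for Proportionally Fair Utilities

The rate in (12) depends on $\eta$. Links can keep $\eta$ of order $\varepsilon$ by emulating weakly elastic local sources.

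**Theorem 3.** Consider any network with $J\ge3$ links, each usable by some source, and with $U_s=w_s\log$. Assumption L is not required. Let $w=\sum_sw_s$, $\omega=\max_s\omega_s$ and $0<\varepsilon\le1/2$. Take $p=2+\varepsilon^{-1}\log\omega$ and the largest gains allowed by (11). Let link $j$ add to $z_j$ the emulated load
$$\phi_j(\mu_j)=\varepsilon c_j\Big(\frac{w}{Jc_j\mu_j}\Big)^{1/\log J}.$$
Then from every continuous positive history, the source rates converge to a feasible allocation $y$ with
$$\sum_sw_s\log(e^{3\varepsilon}y_s)\ge U^*.$$
As $t\to\infty$, $\|\mu(t)-\mu^*\|=O(e^{-t/(\tau T_{\max})})$, where $\tau$ is at most an absolute constant times $\varepsilon^{-2}\log(2\omega)\log J$.

*Proof.* The emulated loads are undelayed local sources with $a=1/\log J$. They satisfy Assumption H, so Theorem 2 applies.

At equilibrium each real source spends $\mu^*\cdot f_s=w_s$. So $Y=c\cdot\mu^*$ satisfies $Y=w+\mu^*\cdot\phi\ge w$. By concavity,
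$$\mu^*\cdot\phi=\varepsilon\sum_j(c_j\mu_j^*)^{1-a}(w/J)^a\le\varepsilon Y^{1-a}w^a\le\varepsilon Y.$$
Hence $Y\le2w$ and $\mu^*\cdot\phi\le2\varepsilon w$.

Summing (10) over the real sources gives $\sum_sw_s\log\bar y_s\ge U^*-2\varepsilon w$. Lemma 1 gives $\bar y_s\le e^\varepsilon y_s$, which proves the utility bound. Finally, $\eta\ge\varepsilon(2J)^{-a}\ge\varepsilon/(2e)$ and $\kappa_{\min}\ge1/(10pT_{\max})$. So we may take $\tau=3840\,e\,p\,\varepsilon^{-1}\log J$. ∎

The rate in Theorem 3 is asymptotic. We do not claim a polylogarithmic bound on the initial transient in this setting.

## VI. Comparison with Algorithms That Count Real Traffic

### A. The Class of Schemes

The *chain* has $h\ge1$ stages, each with $m\ge2$ parallel links. A *chain source* may use any route that takes one link from each stage. Thus $|s|=m^h$ and $\omega_s=m$. In this section all sources are proportionally fair with unit weight. Prices reach them after a common delay $T>0$, and forward delays are zero.

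A *scheme* specifies a controller for the chain source, for each single-route source, and for each link and capacity. Source controllers map individual link prices to loads. Link controllers map load to price. We require three properties.

- Each controller is a finite, time-invariant system of ordinary or retarded differential equations, with finitely many constant delays and with $C^1$ right side and output map. A link's price is a function of its state. A source may be *memoryless*, meaning that its load is a function of the prices it currently receives.
- For constant prices $\mu>0$, each source has a rest point that is a $C^1$ function of $\mu$. There a single-route source places load $1/\lambda_r$ on each of its links, and the chain source places loads $f(\mu)\ge0$.
- Under load $c_j$, link $j$ has a rest point with any prescribed price $\mu_j>0$, and it is a $C^1$ function of $\mu_j$.

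Let $y(\mu)=F_s(f(\mu))$, the smallest total of $f(\mu)$ over a stage. The scheme is *conservative* if all stage totals are equal. This holds whenever links count real traffic. The scheme is *$\varepsilon$-accurate* if, for all $\mu>0$,
$$\mu\cdot f(\mu)\le1,\qquad y(\mu)\ge\frac1{(1+\varepsilon)\lambda^{\min}(\mu)}.\tag{13}$$
That is, the source keeps to its budget and obtains nearly the best rate it can afford. For $\gamma>0$, the steady states of the family in [1] are conservative and satisfy (13) with $1+\varepsilon=e_\gamma$.

A *network* consists of the chain, possibly further links, and a nonnegative mass of identical sources of each of finitely many types. Every link carries a positive mass of single-link sources. A type of mass zero, the limit of a vanishing population, keeps its state but adds no load. Any prices $\mu>0$ become an equilibrium when the capacities equal the steady loads.

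The scheme is *universally stable* if, at every such equilibrium of every network, all characteristic roots of the linearization have negative real part.

A *test equilibrium* has only the chain's links, with chain sources and single-link sources, and the latter use at least half of each link. The scheme has *relaxation time at most $\tau$*, where $\tau>0$, if all characteristic roots at all test equilibria have real part at most $-1/(\tau T)$.

### B. The Separation

**Theorem 4.** Let $0<\varepsilon\le1/20$.

(a) With $p=1+\log m/\log(1+\varepsilon)$ and $\kappa_j=1/(10pT)$, the algorithm (8)–(9) is an $\varepsilon$-accurate, universally stable scheme. Its relaxation time is at most $22\,\varepsilon^{-1}\log m$.

(b) If a conservative, $\varepsilon$-accurate, universally stable scheme has relaxation time at most $\tau$, then
$$\tau\ge\frac18\sqrt{\frac{h\log m}{\varepsilon}}-\frac12.$$

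(c) Suppose in addition that its sources are memoryless, and that its links linearize to $\delta\dot\mu_j=\kappa\mu_j\,\delta z_j/c_j$ for a constant $\kappa>0$. Then
$$\max(\tau,1)\ge\frac{h\log m}{72\,\varepsilon}.$$
Some scheme of this kind has relaxation time at most $22\,\varepsilon^{-1}h\log m$.

The proof is in the Appendix. It rests on the next two lemmas. A *stage shift* is a vector that is constant on each stage, with the constants summing to zero. Adding it to $\mu$ changes no route price.

**Lemma 5.** In a conservative, universally stable scheme, $f(\mu+n)=f(\mu)$ for every stage shift $n$ with $\mu>0$ and $\mu+n>0$.

*Proof.* Let $M$ be minus the Jacobian of $f$ at $\mu$. We first show that $v^{\mathsf T}Mv\ge0$ for all $v$.

Otherwise there is an integer vector $v$ with $v^{\mathsf T}Mv<0$. Let $k=\max_j|v_j|$. Add links $P_1,\dots,P_k$ and $N_1,\dots,N_k$, each with price 1. Add single-route sources on these routes:

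- $\{P_i,N_l\}$, for all $i,l$;
- $\{j,N_1,\dots,N_{v_j}\}$, for each chain link $j$ with $v_j\ge0$;
- $\{j,P_1,\dots,P_{-v_j}\}$, for each chain link $j$ with $v_j<0$.

Let $B=\sum_r\mathbf 1_r\mathbf 1_r^{\mathsf T}$, summed over these routes. It is positive semidefinite, and its kernel is spanned by $(v,\mathbf 1,-\mathbf 1)$.

Give the chain source mass 1 and each new route mass $\theta\lambda_r^2$. On every link, add single-link sources of mass $\theta'\mu_j^2$. Extend $M$ by zeros. Minus the Jacobian of the total steady load is then $M+\theta B+\theta'I$.

As a polynomial in $\theta$, $\det(M+\theta B)$ has leading coefficient a positive multiple of $v^{\mathsf T}Mv$. Fix $\theta$ so large that this determinant is negative. Since $\det(M+\theta B+\theta'I)>0$ for large $\theta'$, the matrix has a null vector $u\ne0$ for some $\theta'>0$.

In that network, differentiate the rest points of all controllers along the price direction $u$. The total loads do not change to first order, so we obtain a nonzero constant solution of the linearized system. Thus zero is a characteristic root, a contradiction.

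Hence $M+M^{\mathsf T}$ is positive semidefinite. Conservation gives $n\cdot f\equiv0$, so $M^{\mathsf T}n=0$ and $n^{\mathsf T}(M+M^{\mathsf T})n=0$. Therefore $(M+M^{\mathsf T})n=0$, and so $Mn=0$. This holds at every $\mu$, and integrating along $n$ proves the claim. ∎

Where $f_j(\mu)>0$, define the elasticity $K_j(\mu)=-\mu_j\,\partial_jf_j(\mu)/f_j(\mu)$.

**Lemma 6.** In a conservative, $\varepsilon$-accurate, universally stable scheme with $\varepsilon\le1/20$,
$$\sup_{j,\mu}K_j(\mu)\ge\frac{h\log m}{8\varepsilon}.$$

*Proof.* Let $K\ge0$ be any upper bound on the elasticities. Then $-\partial_jf_j\le Kf_j/\mu_j$ everywhere, since $\partial_jf_j=0$ where $f_j=0$.

By Lemma 5, stage shifts change neither $f_j$ nor $\partial_jf_j$. Shift price into the stage of $j$ until the minimum price in every other stage tends to zero. The limiting price of $j$ is at least $\lambda^{\min}$, so
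$$-\partial_jf_j\le Kf_j/\lambda^{\min}.\tag{14}$$

Let $\delta=4\varepsilon/(1+4\varepsilon)$. For a route $r$, let $\mu^r$ equal $(1-\delta)/h$ on the links of $r$ and $1/h$ elsewhere. At $\mu^r$, conservation and (13) give
$$y-\frac\delta h\sum_{j\in r}f_j\le1\le(1+\varepsilon)(1-\delta)y.$$
It follows that
$$\frac1h\sum_{j\in r}f_j(\mu^r)\ge\frac34y(\mu^r)\ge\frac34\cdot\frac{1+4\varepsilon}{1+\varepsilon}.\tag{15}$$

Let $j$ be the link of $r$ in stage $i$. Raise its price to $1/h$, and call the result $\mu^{r,i}$. Along the way $\lambda^{\min}\ge1-\delta$, so (14) gives
$$f_j(\mu^r)\le e^{4\varepsilon K/h}f_j(\mu^{r,i}).$$
The vector $\mu^{r,i}$ does not depend on the choice made by $r$ in stage $i$. The average of $f_j(\mu^{r,i})$ over that choice is therefore $y(\mu^{r,i})/m$. This is at most $(1+4\varepsilon)/m$, because $\lambda^{\min}y\le\mu\cdot f\le1$.

Averaging (15) over all routes now gives
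$$e^{4\varepsilon K/h}\ge\frac{3m}{4(1+\varepsilon)}\ge\frac m{\sqrt2}\ge\sqrt m.\qquad∎$$

**Remark 3.** For $h=1$ every scheme is conservative. So by Theorem 4(c), declared loads cannot improve on the order $\varepsilon^{-1}\log\omega_s$ in the worst case, for memoryless sources with this link law. Theorem 4 does not cover schemes with hysteresis, or exact algorithms whose steady state is set-valued when route prices tie.

## VII. Conclusion

The factor $\log|s|$ that limits the multi-path dual algorithms of [1], [2] cannot be removed by a better smoothing of real traffic. Within the class of Section VI, stability on all networks forces a conserved flow to ignore where along a route the price is charged. The source must then react to small price differences at every stage, and the network must respond slowly.

A small excess of declared load over traffic removes this constraint. The route count is replaced by a cut size, and the algorithm converges globally with heterogeneous delays.

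All our results concern the fluid model, and we have not optimized the constants. Two questions remain open here: whether average round-trip times suffice in (11), and whether the square root in Theorem 4(b) is attained.

## Appendix

### Proof of Theorem 2

Throughout, $t\ge T_{\max}$. Let $Z=\sum_sf_s(\mu(t))$ be the load that would be declared without delay, so that $\nabla W=c-Z$. Put
$$\Phi=W(\mu)-W(\mu^*),\qquad E=\sum_j\mu_j\big(\sqrt{Z_j}-\sqrt{c_j}\big)^2,$$
$$P=\sum_j\mu_j\nu_j(z_j-c_j),\qquad N_s=\|\hat b_s\nu\|_t.$$

*Step 1: a decreasing functional.* By (9),
$$P=\sum_j\frac{\mu_j\max(z_j,c_j)\nu_j^2}{\kappa_j}=\sum_j\frac{\kappa_j\mu_j(z_j-c_j)^2}{\max(z_j,c_j)}.$$
These two expressions give
$$P\ge\sum_s\frac{N_s^2}{\kappa_s},\qquad P\ge\kappa_{\min}\sum_j\mu_j\big(\sqrt{z_j}-\sqrt{c_j}\big)^2.\tag{16}$$
We have $\dot\Phi=-P+\sum_sR_s$, where $R_s=\sum_j\mu_j\nu_j(\hat b_{sj}^2-b_{sj}^2)$. Since $\hat b^2-b^2=2\hat b(\hat b-b)-(\hat b-b)^2$,
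$$\kappa_sR_s\le2N_s\Delta_s+\Delta_s^2\le\tfrac14N_s^2+5\Delta_s^2.$$
Also $n_s\le N_s+\Delta_s$, so $\frac14n_s^2\le\frac12N_s^2+\frac12\Delta_s^2$.

Define $V=\Phi+\sum_sV_s$, where
$$V_s(t)=\frac1{4\kappa_s}\int_{t-T_s}^t\Big(1-\frac{t-u}{T_s}\Big)n_s(u)^2\,du.$$
Then $\dot V_s=(n_s^2-\bar n_s^2)/(4\kappa_s)$. By (16) and Lemma 4,
$$\begin{aligned}\dot V&\le-P+\sum_s\frac1{\kappa_s}\Big(\frac34N_s^2+\frac{11}2\Delta_s^2-\frac14\bar n_s^2\Big)\\&\le-\frac P4-\sum_s\frac{2\Delta_s^2}{\kappa_s}-\sum_s\frac{\bar n_s^2}{8\kappa_s}.\end{aligned}$$

The triangle inequality gives $(\sqrt{Z_j}-\sqrt{z_j})^2\le\sum_s(b_{sj}-\hat b_{sj})^2$. With (16) and $\kappa_s\ge\kappa_{\min}$, this yields
$$\kappa_{\min}E\le2P+2\sum_s\Delta_s^2/\kappa_s.$$
Further, $\bar n_s^2/(8\kappa_s)\ge V_s/(2T_s)\ge\kappa_{\min}V_s$. Hence
$$\dot V\le-\kappa_{\min}\Big(\frac E8+\sum_sV_s\Big).\tag{17}$$

*Step 2: the residual controls the gap.* Let $\rho_j=\mu_j^*/\mu_j$. Suppose that all $\rho_j\le R$, where $R\ge1$. By convexity,
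$$\Phi\le X:=(c-Z)\cdot(\mu-\mu^*)=\sum_s\big(f_s(\mu^*)-f_s(\mu)\big)\cdot(\mu-\mu^*),$$
and every term of the sum is nonnegative. Keeping only the local sources gives
$$X\ge\eta\sum_jc_j\mu_j(\rho_j^a-1)(\rho_j-1)\ge\sigma\sum_jc_j\mu_j(\rho_j-1)^2,\qquad\sigma=a\eta R^{a-1}.$$
Write $Z-c=2\sqrt c(\sqrt Z-\sqrt c)+(\sqrt Z-\sqrt c)^2$. By the Cauchy–Schwarz inequality,
$$X=\sum_j\mu_j(\rho_j-1)(Z_j-c_j)\le2\sqrt{EX/\sigma}+RE\le\frac X2+\Big(\frac2\sigma+R\Big)E.$$
So $\Phi\le C_RE$, where $C_R=4R^{1-a}/(a\eta)+2R$. By (17),
$$\dot V\le-\frac{\kappa_{\min}}{8C_R}V\qquad\text{whenever }\max_j\rho_j\le R.\tag{18}$$

*Step 3: prices stay away from zero.* Let $R_0=(2/\eta)^{1/a}$. Over the delay of the local source of $j$, the price $\mu_j$ changes by a factor of at most $e^{1/20}$. So if $\rho_j(t)\ge R_0$, that source alone gives $z_j(t)\ge2e^{-1/20}c_j>\frac32c_j$. In that case $\nu_j(t)\ge\kappa_j/3$. Therefore all $\rho_j\le R_0$ from the time
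$$t_1=T_{\max}+\frac3{\kappa_{\min}}\log^+\max_j\rho_j(T_{\max})$$
onward.

*Step 4: convergence.* By (18), $V\to0$. Since $W$ is convex with unique minimizer $\mu^*$, it follows that $\mu(t)\to\mu^*$. The declared loads and total rates converge by continuity.

After some time $t_0$ all $\rho_j\le2$, and $C_2\le12/(a\eta)$. This proves (12) with $C=V(T_{\max})$. The local sources make $W$ strongly convex near $\mu^*$, which gives the rate for the prices.

If all sources are proportionally fair, then $a=1$ and $C_{R_0}=8/\eta$, so we may take $t_0=t_1$. In that case $n_s^2\le\kappa_s^2\,\mu\cdot f_s=\kappa_s^2w_s$, so $V_s\le w_s$. This gives the stated value of $C$. ∎

### Proof of Theorem 4

We use three facts about the equation $\zeta+be^{-\zeta T}=0$ with $b>0$.

- (F1) All roots have negative real part if and only if $bT<\pi/2$ [23].
- (F2) If $bT\le1/e$, there is a root in $[-eb,0)$. This follows from the intermediate value theorem.
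- (F3) If $bT\le1/10$, all roots have real part at most $-b$.

To see (F3), suppose that a root has $\operatorname{Re}\zeta>-b$. Then $|\operatorname{Im}\zeta|\le bTe^{bT}|\operatorname{Im}\zeta|$, so $\zeta$ is real. But a real root is negative, and so $\zeta=-be^{-\zeta T}<-b$.

*Upper bounds.* On the chain, (5) gives $g_j=\mu_j^{1-p}/\sum_l\mu_l^{1-p}$, with the sum over the stage of $j$. So the source law is smooth, and the link law (9) is $C^1$. We have $\mu\cdot f=1$ and $\bar y\ge1/\lambda^{\min}$, so Lemma 1 gives (13).

By (7), the Hessian of each $W_s$ lies between $0$ and $p\operatorname{diag}(f_s/\mu)$. At any equilibrium, the linearized system is
$$\delta\dot\mu(t)=-\kappa\operatorname{diag}(\mu/c)\,\nabla^2W\,\delta\mu(t-T),\qquad\kappa=\frac1{10pT}.$$
The matrix $\operatorname{diag}(\mu/c)\nabla^2W$ is similar to a symmetric matrix with eigenvalues in $(0,p]$. At a test equilibrium, the single-link sources make these eigenvalues at least $1/2$. By (F3), the scheme is universally stable, with relaxation time at most $20p\le22\,\varepsilon^{-1}\log m$. This proves (a).

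For the last claim of (c), take the conservative law $x_r=\lambda_r^{-p}/\sum_{r'}\lambda_{r'}^{1-p}$, which is the steady state of [2]. Set $p=1+h\log m/\log(1+\varepsilon)$. This law is (6) applied to the routes as if they were disjoint links. By Lemma 1 it satisfies (13). By (7) and the Cauchy–Schwarz inequality, its Hessian form is at most
$$p\sum_rx_r\frac{(\delta\lambda_r)^2}{\lambda_r}\le p\sum_jf_j\frac{(\delta\mu_j)^2}{\mu_j}.$$
The same argument gives universal stability and relaxation time at most $20p\le22\,\varepsilon^{-1}h\log m$.

*A family of test equilibria.* For the lower bounds, fix $\mu$ and $j$ with $K:=K_j(\mu)>1$. Such points exist by Lemma 6. Write $f=f(\mu)$, and let $M$ be minus the Jacobian of $f$ at $\mu$.

Take $c_j=2f_j$ and any $c_l>2f_l$ for $l\ne j$. For $\beta\in[0,1]$, give the chain source mass $\beta$, and give the single-link sources on link $l$ mass $\mu_l(c_l-\beta f_l)$. For every $\beta$ this is a test equilibrium, with the same prices, capacities and controllers. Define
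$$G_0=I+\big(M-\operatorname{diag}(f/\mu)\big)\operatorname{diag}(\mu/c).$$
As $c_l\to\infty$ for all $l\ne j$, every column of $G_0-I$ except column $j$ tends to zero. So one eigenvalue of $G_0$ tends to $(1+K)/2$, and the others tend to 1. For large $c_l$ this eigenvalue, which we call $\Lambda$, is simple, real and greater than 1.

*Proof of the lower bound in (c).* At $\beta=1$, the linearization is similar to $\dot u(t)=-\kappa G_0u(t-T)$. By (F1), $\kappa\Lambda T<\pi/2$. In the limit, $\kappa T\le\pi/(1+K)$.

Suppose that $1+K\ge\pi e$. Then $\kappa T\le1/e$. At $\beta=0$ the linearization is $\dot u(t)=-\kappa u(t-T)$, so (F2) gives
$$\tau\ge\frac1{e\kappa T}\ge\frac{1+K}{\pi e}.$$
In all cases, therefore, $K\le9\max(\tau,1)$. Lemma 6 completes the proof.

*Proof of (b).* Put $\sigma=1/(\tau T)$. Linearize the system at $\beta=0$, and add an input $d$ to the link loads. Take as output
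$$o=\delta f-\operatorname{diag}(\mu f)\,\delta x.$$
Here $\delta f$ is the load perturbation of one chain source, and $\delta x_l$ is the rate perturbation of one single-link source on $l$. The linearization at mass $\beta$ is obtained by setting $d=\beta o$.

Let $N(\zeta)$ be the transfer matrix from $d$ to $o$, and put $G(\zeta)=I-N(\zeta)$. These matrices have four properties.

1. $N$ is analytic on $\operatorname{Re}\zeta>-\sigma$. Indeed, its poles are characteristic roots at $\beta=0$.
2. $e^{\zeta T}N(\zeta)$ is bounded on some right half-plane. Indeed, the output depends on the prices only after the delay $T$, and the transfer functions of retarded systems are bounded for large $\operatorname{Re}\zeta$.
3. For $\operatorname{Re}\zeta>-\sigma$, the matrix $G(\zeta)$ has no eigenvalue in $(-\infty,0]$. Otherwise $I-\beta N(\zeta)=(1-\beta)I+\beta G(\zeta)$ would be singular for some $\beta\in(0,1]$. Then $\zeta$ would be a characteristic root at that test equilibrium.
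4. $G(0)=G_0$. Indeed, for constant $d$ the linear system has a unique constant solution, because zero is not a root. One such solution is the derivative of the rest points along $\delta\mu=\operatorname{diag}(\mu/c)d$, since the single-link loads then change by $-d$. Its output is $o=-(M-\operatorname{diag}(f/\mu))\,\delta\mu$.

The function $\psi(x)=(\sqrt x-1)/(\sqrt x+1)$ maps $\mathbb C\setminus(-\infty,0]$ analytically into the unit disc, and $\psi(1)=0$. For $k\ge1$, define
$$\Psi_k(\zeta)=\operatorname{tr}\big(\psi(G(\zeta))^k\big).$$
By properties 1 and 3, $\Psi_k$ is analytic on $\operatorname{Re}\zeta>-\sigma$, and $|\Psi_k|\le hm$ there. Together with property 2, this shows that $e^{k\zeta T}\Psi_k(\zeta)$ is bounded on that half-plane. Its modulus has upper limit at most $hm\,e^{-k\sigma T}$ at the boundary line. The maximum principle for bounded analytic functions on a half-plane gives
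$$|\Psi_k(0)|\le hm\,e^{-k\sigma T}.$$

For any square matrix $X$, the spectral radius equals $\limsup_k|\operatorname{tr}X^k|^{1/k}$. By property 4, therefore, $\psi(\Lambda)\le e^{-\sigma T}=e^{-1/\tau}$. Equivalently,
$$\sqrt\Lambda\le\coth\frac1{2\tau}\le1+2\tau.$$
Letting $c_l\to\infty$ gives $K\le2(1+2\tau)^2$. Lemma 6 now gives (b). ∎

## References

[1] Liu et al., "A large family of multi-path dual congestion control algorithms," arXiv:1104.3636, 2011.

[2] T. Voice, "Stability of multi-path dual congestion control algorithms," *IEEE/ACM Trans. Netw.*, vol. 15, 2007.

[3] F. Kelly, A. Maulloo and D. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, 1998.

[4] S. Low and D. Lapsley, "Optimization flow control I: basic algorithm and convergence," *IEEE/ACM Trans. Netw.*, vol. 7, 1999.

[5] F. Kelly, "Fairness and stability of end-to-end congestion control," *Eur. J. Control*, vol. 9, 2003.

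[6] F. Kelly and T. Voice, "Stability of end-to-end algorithms for joint routing and rate control," *Comput. Commun. Rev.*, vol. 35, 2005.

[7] X. Lin and N. Shroff, "Utility maximization for communication networks with multipath routing," *IEEE Trans. Autom. Control*, vol. 51, 2006.

[8] F. Paganini and E. Mallada, "A unified approach to congestion control and node-based multipath routing," *IEEE/ACM Trans. Netw.*, vol. 17, 2009.

[9] H. Yu and M. Neely, "A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs," arXiv:1512.08370.

[10] R. Cominetti and C. Guzmán, "Network congestion control with Markovian multipath routing," arXiv:1107.2900.

[11] B. Awerbuch, R. Khandekar and S. Rao, "Distributed algorithms for multicommodity flow problems via approximate steepest descent framework," *Proc. SODA*, 2007.

[12] Q. Peng, A. Walid, J. Hwang and S. Low, "Multipath TCP: analysis, design and implementation," arXiv:1308.3119.

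[13] N. Avigdor-Elgrabli, Y. Rabani and G. Yadgar, "Convergence of tâtonnement in Fisher markets," arXiv:1401.6637.

[14] D. Goktas, J. Zhao and A. Greenwald, "Tâtonnement in homothetic Fisher markets," arXiv:2306.04890.

[15] Y. K. Cheung and R. Cole, "Amortized analysis of asynchronous price dynamics," *Proc. ESA*, 2018.

[16] M. Alamgir and U. von Luxburg, "Phase transition in the family of $p$-resistances," *Proc. NIPS*, 2011.

[17] J. Kelner and P. Maymounkov, "Electric routing and concurrent flow cutting," arXiv:0909.2859.

[18] L. Chen, A. Graur and A. Sidford, "Accelerated approximate optimization of multi-commodity flows on directed graphs," arXiv:2503.24373.

[19] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces II*, Springer, 1979, Section 1.d.

[20] S. Kumabe and Y. Yoshida, "Lipschitz continuous algorithms for graph problems," arXiv:2211.04674.

[21] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

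[22] V. Ugrinovskii, I. Petersen and I. Shames, "A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions," *Automatica*, vol. 155, 2023.

[23] J. Hale and S. Verduyn Lunel, *Introduction to Functional Differential Equations*, Springer, 1993.
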